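\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{On Age-Optimal Waiting with Hybrid ARQ:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updating with hybrid ARQ over a memoryless channel is revisited. Each update gets at most two decoding attempts, with fixed codeword and incremental redundancy (IR) lengths, and the transmitter may {\it wait} after each delivery. Arafa, Banawan, Seddik and Poor found the minimum average {\it age-of-information} (AoI) over stationary deterministic waiting policies, along with the exact condition under which waiting helps. A short, self-contained proof of their full theorem is given. One identity turns the objective into a mean squared distance between the inter-sampling time and a threshold, and the theorem then follows from the signs of an explicit function at three points. Neither the distribution nor the second moment of the channel busy period is computed, and no Lagrange multipliers are used. The proof also gives a simpler formula for the optimal threshold, in which the success probability of the second attempt does not appear.
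\end{abstract}

\section{Introduction}

A monitor that tracks a remote process needs its data to be recent. The {\it age-of-information} (AoI) measures this by the time since the newest delivered update was generated. When updates are generated at will, it can pay to leave the channel idle for a while after a quick delivery \cite{sun}. Arafa, Banawan, Seddik and Poor \cite{harq} settle when this is so for a hybrid ARQ (HARQ) protocol that sends an $n$-bit codeword, adds $m$ incremental redundancy (IR) bits if decoding fails, and drops the update if it fails again. Their main result, \cite[Theorem~1]{harq}, gives the minimum average AoI over stationary deterministic waiting policies. In particular, zero-waiting is optimal exactly when $n\geq m\sqrt{1-q_1}$, where $q_1>0$ is the success probability of the first attempt.

The proof in \cite{harq} starts from the distribution of the channel busy period and evaluates six moments in closed form. It then solves Dinkelbach's auxiliary problem \cite{dinkelbach} through the KKT conditions, and locates the optimum by reducing three inequalities in four parameters. Reference \cite{cloud} takes a similar route for continuous service times with a preemption cutoff, and points out that the Lagrangian can be minimized by completing a square; it also computes the second moment of the busy period. Reference \cite{wesel} treats HARQ without dropping, and shows that the threshold is positive by one evaluation of the auxiliary function. Threshold policies for unreliable channels with two-way delay are derived in \cite{pan}, and optimality equations for joint sampling and preemption in \cite{li}.

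A second group of works splits the AoI into two parts. For a lossless channel with i.i.d.\ service times, \cite[Section~V-A]{sun} writes the average AoI as the mean service time plus $\E[T^2]/(2\E[T])$, where $T$ is the inter-sampling time. For a preemptive queue with renewal arrivals and independent i.i.d.\ service times, \cite[Theorem~2]{kesidis} proves such a decomposition in distribution, with the busy period in place of the service time; see also \cite{inoue}.

In this paper, we show that this kind of decomposition removes nearly all the computation from \cite[Theorem~1]{harq}. Under HARQ, the inter-sampling time depends on the decoding outcome, so we prove the version we need directly. We condition on the fate of a single packet in two ways and subtract, which cancels the second moment of the busy period. We keep from \cite{harq} the auxiliary problem and the idea of testing its sign at the ends of the candidate intervals, but each sign can now be read off by inspection. The whole proof consists of Lemma~\ref{lem_square}, the paragraph after it, and Appendix~\ref{app_main}, and it relies on no outside result. As by-products, we obtain a simpler threshold formula and a version for any fixed number of decoding attempts.

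\section{System Model and Problem Formulation}

We work in the setting of \cite[Theorem~1]{harq}. The lengths $n,m\geq0$ are fixed, $N\triangleq n+m$, each bit takes one time unit, and feedback is instantaneous. A packet carries a measurement taken when its transmission begins. With probability $q_1$ it is decoded after $n$ bits. Given that this fails, with probability $q_2$ it is decoded after $N$ bits. Otherwise it is dropped, and a fresh packet follows at once. Packets have independent outcomes, and each is delivered with probability
\begin{align}
q\triangleq q_1+q_2-q_1q_2.
\end{align}
We assume $q_1>0$ and $n+(1-q_1)m>0$, without which the formulas of \cite{harq} are undefined.

A {\it stationary deterministic} policy waits $w_1\geq0$ time units after a delivery at the first attempt, and $w_2\geq0$ after a delivery at the second. Let $S$ be the time a packet spends in the channel, and $T$ the time from its generation to that of the next packet. Then
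\begin{align} \label{eq_ST}
(S,T)=\begin{cases}
(n,\,n+w_1),&\text{w.p. } q_1,\\
(N,\,N+w_2),&\text{w.p. } (1-q_1)q_2,\\
(N,\,N),&\text{w.p. } 1-q.
\end{cases}
\end{align}

An {\it epoch} runs from one delivery to the next. It begins at age $Y$, and consists of a wait $W$ followed by a {\it busy period} $X$ that is independent of $(Y,W)$. The pair $(Y,Y+W)$ is distributed as $(S,T)$ given delivery. Since $X$ is at most $N$ times a geometric random variable, its moments are finite. A busy period consists of one packet and, if that packet is dropped, a new busy period. Thus $\E[X]=\E[S]+(1-q)\E[X]$, that is,
\begin{align} \label{eq_EX}
q\,\E[X]=\E[S]=n+(1-q_1)m.
\end{align}

The age grows at unit rate within an epoch, so the epoch's length and the area under its age curve are
\begin{align} \label{eq_LQ}
L=W+X,\qquad Q=YL+\tfrac{1}{2}L^2.
\end{align}
The problem is to minimize the long term average AoI:
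\begin{align} \label{opt_main}
\min_{w_1,w_2\geq0}\ \frac{\E[Q]}{\E[L]}.
\end{align}

\section{Optimal Waiting Policies:\\A Least Squares Form}

As in \cite{harq,dinkelbach}, define
\begin{align} \label{opt_aux}
p(\lambda)\triangleq\min_{w_1,w_2\geq0}\ \E[Q]-\lambda\E[L].
\end{align}
The equation $p(\lambda)=0$ says that $\E[Q]/\E[L]\geq\lambda$ for all policies, with equality for the minimizers in (\ref{opt_aux}). Hence $p$ has at most one zero, and such a zero is the optimal value of (\ref{opt_main}). The following identity is the key step.

\begin{lemma} \label{lem_square}
Let $\theta\in\mathbb{R}$ and $\lambda=\E[X]+\theta$. For all $w_1,w_2\geq0$,
\begin{align} \label{eq_square}
2q\left(\E[Q]-\lambda\E[L]\right)=\E\left[(T-\theta)^2\right]-\theta^2.
\end{align}
\end{lemma}

\begin{Proof}
Let $f(x)\triangleq(x-\lambda)^2$. By (\ref{eq_LQ}),
\begin{align*}
2(Q-\lambda L)=f(Y+W+X)-f(Y).
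\end{align*}
Take $T$ independent of $X$. Condition on whether a packet is delivered, first for the packet that defines $T$, and then for the first packet of a busy period:
\begin{align*}
\E f(T+X)&=q\,\E f(Y+W+X)+(1-q)\,\E f(N+X),\\
\E f(X)&=q\,\E f(Y)+(1-q)\,\E f(N+X).
\end{align*}
Subtracting, the left side of (\ref{eq_square}) equals
\begin{align*}
\E\left[f(T+X)-f(X)\right]&=\E\left[T^2+2T(X-\lambda)\right]\\
&=\E[T^2]-2\theta\,\E[T],
\end{align*}
which is the right side.
\end{Proof}

Lemma~\ref{lem_square} says that the transmitter should bring $T$ as close to $\theta$ as it can. By (\ref{eq_ST}), the minimum in (\ref{opt_aux}) is therefore attained by the {\it threshold} policy
\begin{align} \label{eq_w}
w_1=[\theta-n]^+,\qquad w_2=[\theta-N]^+,
\end{align}
where $[x]^+\triangleq\max(x,0)$. Writing $g(\theta)\triangleq2q\,p(\E[X]+\theta)$, we get for $0\leq\theta\leq N$ that
\begin{align} \label{eq_g}
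g(\theta)=q_1\left([n-\theta]^+\right)^2+(1-q_1)(N-\theta)^2-\theta^2.
\end{align}

It remains to find the zero of $g$. We state the outcome in the original form of \cite{harq}, using the regions
\begin{align}
\mathcal{R}_1&\triangleq\big(\E[X],\ \E[X]+n\big],\\
\mathcal{R}_2&\triangleq\big(\E[X]+n,\ \E[X]+n+m\big].
\end{align}
Appendix~\ref{app_main} completes the proof.

\begin{theorem}[Arafa, Banawan, Seddik and Poor] \label{thm_main}
The function $p$ has a unique zero $\lambda^*$, which is the optimal value of (\ref{opt_main}). If $n\geq m\sqrt{1-q_1}$, then $\lambda^*\in\mathcal{R}_1$ and
\begin{align} \label{eq_over}
\lambda^*=\overline{\lambda}\triangleq\E[Y]+\frac{\E[X^2]}{2\E[X]}.
\end{align}
Otherwise, $\lambda^*\in\mathcal{R}_2$ and $\lambda^*=\underline{\lambda}$, where
\begin{align}
\underline{\lambda}&\triangleq\E[X]+n+\frac{\sqrt{(\E[X])^2-\frac{2q_1}{q}C_{XY}}-\E[X]}{q_1/q}, \label{eq_under}\\
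C_{XY}&\triangleq(\E[X])^2+n\E[X]-\tfrac{1}{2}\E[X^2]-\E[Y]\E[X]. \nonumber
\end{align}
\end{theorem}

By (\ref{eq_w}), the optimal policy never waits in the first case. In the second, it waits only after a delivery at the first attempt.

\section{How to Compute the Threshold}

This section records two consequences of the argument; neither is needed for Theorem~\ref{thm_main}. The first is a simpler expression for the optimal threshold $\theta^*\triangleq\lambda^*-\E[X]$.

\begin{corollary} \label{cor_explicit}
In the setting of Theorem~\ref{thm_main},
\begin{align}
\theta^*=\begin{cases}
\dfrac{q_1n^2+(1-q_1)N^2}{2\left(n+(1-q_1)m\right)},&\text{if }n\geq m\sqrt{1-q_1},\\[3mm]
\dfrac{N\sqrt{1-q_1}}{1+\sqrt{1-q_1}},&\text{otherwise}.
\end{cases}
\end{align}
\end{corollary}

\begin{Proof}
By (\ref{eq_g}), the equation $g(\theta)=0$ reads $\E[S^2]=2\theta\,\E[S]$ on $[0,n]$, and $\theta=\sqrt{1-q_1}\,(N-\theta)$ on $[n,N]$.
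\end{Proof}

Thus, given $n$, $m$ and $q_1$, the optimal threshold does not depend on $q_2$. For example, $n=10$, $m=50$ and $q_1=3/4$ give $\theta^*=20$. The policy $w_1=10$, $w_2=0$ is then optimal for every $q_2$, and $\lambda^*=20+22.5/q$.

Reference \cite{harq} remarks that more decoding attempts can be handled at the price of heavier computations. Lemma~\ref{lem_square} avoids these as well. Suppose that a codeword of length $n>0$ is followed by at most $r$ IR blocks of fixed lengths, for a total of at most $N$ bits, and that the packet is dropped and replaced at once if the last attempt fails. Packet outcomes are again i.i.d., with channel time $S$ and delivery probability $q>0$. The next corollary is proved in Appendix~\ref{app_many}.

\begin{corollary} \label{cor_many}
In this setting, the equation
\begin{align} \label{eq_many}
\theta^2=\E\left[\left([S-\theta]^+\right)^2\right]
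\end{align}
has a unique solution $\theta^*$ in $(0,N)$. Among stationary deterministic policies $W=w(Y)$, the minimum average AoI is $\E[S]/q+\theta^*$, and it is attained by $w(y)=[\theta^*-y]^+$.
\end{corollary}

Equation (\ref{eq_many}) can be rewritten as $\E[\max(S,\theta)^2]=2\theta\,\E[\max(S,\theta)]$. This is the threshold equation of \cite[Theorem~4]{sun} for a {\it lossless} channel with service time $S$, when neither the sampling rate nor the waiting time is capped. Compared with that channel, dropping leaves the optimal threshold unchanged and adds $(1/q-1)\E[S]$ to the optimal AoI.

\section{Conclusion}

The optimal waiting theorem of \cite{harq}, for fixed code lengths and stationary deterministic policies, has been derived from one identity for the inter-sampling time. The same identity has given a threshold formula that is free of $q_2$, and has covered any fixed number of IR blocks.

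\appendix

\subsection{Proof of Theorem~\ref{thm_main}} \label{app_main}

By (\ref{eq_g}), $g$ is continuous on $[0,N]$, with
\begin{align*}
g(0)&=\E[S^2]>0,\\
g(n)&=(1-q_1)m^2-n^2,\\
g(N)&=-N^2<0.
\end{align*}
Hence $g$ has a zero $\theta^*$ in $(0,n]$ if $n\geq m\sqrt{1-q_1}$, and in $(n,N)$ otherwise. Then $\lambda^*=\E[X]+\theta^*$ is the unique zero of $p$, and it lies in $\mathcal{R}_1$ or $\mathcal{R}_2$, respectively.

To identify its value, note that for $\theta\leq n$ the policy (\ref{eq_w}) does not wait. So by (\ref{eq_LQ}), for $\lambda\leq\E[X]+n$,
\begin{align} \label{eq_zero_wait}
p(\lambda)=\E[Y]\E[X]+\tfrac{1}{2}\E[X^2]-\lambda\E[X].
\end{align}
In the first case, $p(\lambda^*)=0$ is therefore (\ref{eq_over}).

In the second case, let $v\triangleq\theta^*-n>0$. Taking $\lambda=\E[X]+n$ in (\ref{eq_zero_wait}) gives $g(n)=-2qC_{XY}$. Using (\ref{eq_g}) and then (\ref{eq_EX}),
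\begin{align*}
0=-g(n+v)&=(n+v)^2-(1-q_1)(m-v)^2\\
&=q_1v^2+2\left(n+(1-q_1)m\right)v-g(n)\\
&=q_1v^2+2q\,\E[X]\,v+2q\,C_{XY}.
\end{align*}
The only positive root of this quadratic is the fraction in (\ref{eq_under}), so $\lambda^*=\E[X]+n+v=\underline{\lambda}$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor_many}} \label{app_many}

The proofs of Lemma~\ref{lem_square} and of $q\,\E[X]=\E[S]$ apply unchanged, since packet outcomes are i.i.d.\ and a dropped packet has $S=T=N$. As $T\geq S$, we have $(T-\theta)^2\geq([S-\theta]^+)^2$, with equality when $T=\max(S,\theta)$. For $0\leq\theta\leq N$, the policy $w(y)=[\theta-y]^+$ gives this value of $T$ for delivered packets, and dropped packets have it already. Hence
\begin{align*}
2q\,p(\E[X]+\theta)=\E\left[\left([S-\theta]^+\right)^2\right]-\theta^2
\end{align*}
on $[0,N]$. The right side decreases strictly and continuously from $\E[S^2]>0$ to $-N^2<0$. It therefore has a unique zero $\theta^*\in(0,N)$, and $\E[X]+\theta^*$ is the zero of $p$. \hfill$\blacksquare$

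\end{document}
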